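# The Worth of the Empirical Distribution to a Stock Market Investor

Claude

*Autonomous unpublished manuscript*

An investor who is told the empirical distribution of the next $n$ market vectors can beat the best constant portfolio, because he can count what remains. We find by how much. For $m$ stocks, $n\ge m$ periods, nonnegative returns and no short sales, the largest possible ratio of his guaranteed capital to that of the best constant portfolio is
$$(2\pi n)^{(m-1)/2}\,m^{-m/2}\,e^{O(m^2/n)}.$$
The same formula holds for his expected capital when the order is random. The horse race is the extremal market up to the factor $e^{O(m^2/n)}$, and exactly so when $m=2$. The upper bound involves neither the number of distinct market vectors nor their size, and it extends to differentiable exp-concave losses. For each fixed finite range of market vectors we also find an integer $d$ such that the informed investor's worst-case advantage is of order $n^{d/2}$ over the best constant portfolio and of order $n^d$ over the best sequential portfolio. The main tool is a sharp determinant inequality for the bases of a linear program.

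## 1. INTRODUCTION

We ask how much an investor gains from advance knowledge of the empirical distribution of the market.

A market vector is a nonzero $x\in\mathbb R^m_+$, whose $j$th component is the factor by which stock $j$ grows in one period. A portfolio is a probability vector $b\in\mathbb R^m$, and it multiplies capital by $b^tx$. Let $x_1,\dots,x_n$ have empirical distribution $F_n$. The best constant portfolio $b^*$ turns one unit into
$$S_n^*=\max_b\prod_{i=1}^n b^tx_i=e^{nW^*(F_n)},\tag{1.1}$$
where $W^*$ is the Bayes envelope.

Cover and Gluss [1] set out to match an investor who knows $F_n$, and took $S_n^*$ as their target. On a finite range of positive market vectors they came within a factor $e^{c\sqrt n}$ of it. The cost of reaching this target is now well understood [2, 3, 4]. Over all markets, the least worst-case loss in log capital is
$$\frac{m-1}2\ln\frac n{2\pi}+\ln\frac{\Gamma(1/2)^m}{\Gamma(m/2)}+o(1).\tag{1.2}$$

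However, an investor who knows $F_n$ has no reason to hold a constant portfolio. Suppose the vectors arrive in an unknown order $\pi$. An *informed strategy* chooses $b_k$ from the list $x_1,\dots,x_n$ and the past $\pi(1),\dots,\pi(k-1)$. It earns $S_n(\pi)=\prod_k b_k^tx_{\pi(k)}$. Define
$$V_n=\max\,\min_\pi S_n(\pi),\qquad \bar V_n=\max\,\frac1{n!}\sum_\pi S_n(\pi),\tag{1.3}$$
where the maxima are over informed strategies. Then $S_n^*\le V_n\le\bar V_n$.

In a horse race the market vectors are unit vectors. Suppose the $j$th occurs $n_j$ times. Betting in proportion to the remaining counts earns $\prod n_j!/n!$ in every order. The ratio of this capital to $S_n^*$ is
$$\frac{n^n}{n!}\prod_j\frac{n_j!}{n_j^{n_j}}.\tag{1.4}$$
For the red and black cards of a deck this is the familiar factor $9.08$ [5, Ch. 6]. Since $k!/k^k$ is log-concave in $k$, (1.4) is largest when the counts differ by at most one. Call that value $H(n,m)$.

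For a general market, the method of types bounds $\bar V_n/S_n^*$ by (1.4), where the $n_j$ are now the multiplicities of the distinct market vectors. The information bound of Barron and Cover [6] has a similar dependence on the range. With $M$ distinct vectors, (1.4) can be of order $n^{(M-1)/2}$. When no vector repeats, it is nearly $e^n$.

We show that only the number of stocks matters in the worst case. Put
$$G(n,m)=(2\pi n)^{(m-1)/2}\,m^{-m/2}.\tag{1.5}$$
Our main result is that, uniformly in $n\ge m\ge1$,
$$\sup_{x_1,\dots,x_n}\ln\frac{V_n}{S_n^*}=\ln G(n,m)+O\!\left(\frac{m^2}n\right),\tag{1.6}$$
and likewise for $\bar V_n$. Formula (1.2) measures how far the uninformed investor must fall below the Bayes envelope, and (1.6) measures how far the informed investor can rise above it. The multilinearity argument that reduces (1.2) to horse races does not give (1.6), where $S_n^*$ stands in the denominator.

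Trading against an adversary with announced statistics was proposed by Raghavan [7] and developed for two assets by Chou et al. [8]. In nonsequential compound decision theory, the comparison of simple and permutation invariant oracles goes back to Hannan and Robbins [9]; see also [10, 11]. Our proof borrows a volume argument from Meyer [12], a counting device from Clarkson [13], and Ball's form of the Brascamp–Lieb inequality [14]. We have not seen the determinant inequality of Lemma 3 elsewhere.

## 2. PRELIMINARY PROPERTIES

Let $X$ be the $n\times m$ matrix with rows $x_i$, and let $\mathbf 1=(1,\dots,1)$. Inequalities between vectors are componentwise. We write $|C|$ for volume and $\|\cdot\|$ for the Euclidean norm.

**Lemma 1.** *For every $j$ we have $\sum_i x_{ij}/b^{*t}x_i\le n$, with equality if $b_j^*>0$.*

*Proof.* This is the first order condition for the maximum in (1.1); see [1, Lemma 2]. ∎

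Consider the convex body
$$C=\{a\in\mathbb R_+^n:\ a\le Xb\text{ for some portfolio }b\}.\tag{2.1}$$
Multiplying a row of $X$ by a positive constant multiplies $S_n^*$, $V_n$, $\bar V_n$ and $|C|$ by that constant. The next proof is the pyramid argument of [12].

**Lemma 2.** $\bar V_n\le|C|$.

*Proof.* The face $C_i=C\cap\{a_i=0\}$ is the body (2.1) for the list with $x_i$ removed. Fix a portfolio $b$ and put $v=Xb$. For $v_i>0$, the pyramid with apex $v$ and base $C_i$ lies in $C$ and has volume $v_i|C_i|/n$. At each of its points, $a_i/v_i$ is the least of the ratios $a_k/v_k$ with $v_k>0$. Hence different pyramids overlap in null sets, and
$$\frac1n\sum_i(b^tx_i)\,|C_i|\le|C|.\tag{2.2}$$
Now condition on the first vector to arrive, and use induction on $n$. Both sides of the lemma equal $1$ for the empty list. ∎

Let $z_1,\dots,z_n$ be nonzero vectors in $\mathbb R^r$. Call $y\in\mathbb R^r$ *generic* if it is not in the span of any $r-1$ of them. A *basis* is a set $B$ of $r$ indices for which the matrix $z_B$ with rows $z_i$, $i\in B$, is nonsingular. For generic $y$, let $\mathcal B$ be the family of bases such that $y$ is a positive combination of the $z_i$, $i\in B$. Define
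$$D(\lambda)=\sum_{B\in\mathcal B}|\det z_B|\prod_{i\in B}\lambda_i,\qquad
\chi(s)=\begin{cases}e^s,&0\le s\le1,\\ es,&s\ge1.\end{cases}\tag{2.3}$$

**Lemma 3.** *For every generic $y$ and every $\lambda\ge0$,*
$$D(\lambda)\le\Big(\frac1r\sum_i\lambda_i\|z_i\|\Big)^r\tag{2.4}$$
*and*
$$D(\lambda)\le e^{-r}\prod_i\chi(\lambda_i\|z_i\|).\tag{2.5}$$

*Proof.* By scaling and continuity we may take $\|z_i\|=1$ and $\lambda_i>0$.

For $a\in\mathbb R^n$ consider the linear program
$$\text{minimize }y^tg\quad\text{subject to }z_i^tg\ge a_i,\quad i=1,\dots,n.\tag{2.6}$$
For $B\in\mathcal B$, let $g_B(a)$ solve $z_i^tg=a_i$, $i\in B$. Let $E_B$ be the set of $a$ such that $z_i^tg_B(a)>a_i$ for all $i\notin B$. If $a\in E_B$, then $g_B(a)$ is the unique solution of (2.6), because $y$ is a positive combination of the rows of $z_B$. Moreover, $B$ is its set of tight constraints. So the sets $E_B$ are disjoint, and their probabilities sum to at most one under any law of $a$. This is the device of [13].

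To prove (2.4), assume by homogeneity that $\sum\lambda_i=r$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Take the $a_i$ independent, with distribution functions $\Phi^{\lambda_i}$. Changing variables from $(a_i)_{i\in B}$ to $g$ gives
$$P(E_B)=|\det z_B|\prod_{i\in B}\lambda_i\int_{\mathbb R^r}\prod_{i\in B}\frac{\phi(z_i^tg)}{\Phi(z_i^tg)}\ \prod_{i=1}^n\Phi(z_i^tg)^{\lambda_i}\,dg.\tag{2.7}$$
Write the integral as an expectation under the standard normal law on $\mathbb R^r$. Under this law each $z_i^tg$ is distributed as a standard normal variable $N$. By Jensen's inequality, the logarithm of the integral is at least
$$rE\ln\frac{\phi(N)}{\Phi(N)}+rE\ln\Phi(N)-rE\ln\phi(N)=0.$$
Summing (2.7) over $\mathcal B$ gives $D(\lambda)\le1$, which is (2.4).

For (2.5), let $\lambda>0$ be arbitrary. We may suppose that $\mathcal B$ is nonempty. Draw $B$ with probability proportional to its term in $D(\lambda)$, and put $\gamma_i=P(i\in B)$. Then $0\le\gamma_i\le1$ and $\sum\gamma_i=r$. By (2.4) and Jensen's inequality,
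$$1\ge D(\gamma)=D(\lambda)\,E\prod_{i\in B}\frac{\gamma_i}{\lambda_i}\ge D(\lambda)\prod_i\Big(\frac{\gamma_i}{\lambda_i}\Big)^{\gamma_i},$$
where factors with $\gamma_i=0$ are read as $1$. Thus $D(\lambda)\le e^{-r}\prod(e\lambda_i/\gamma_i)^{\gamma_i}$. The maximum of $(es/\gamma)^\gamma$ over $0\le\gamma\le1$ is $\chi(s)$, and (2.5) follows. ∎

Equality holds in (2.4) when the $z_i$ are the coordinate vectors, the weights are equal, and $y=\mathbf 1$.

Now let $L\subset\mathbb R^n$ be an $r$-dimensional subspace containing $\mathbf 1$, and put
$$C(L)=\Big\{a\in\mathbb R_+^n:\ a\le v\text{ for some }v\in L\text{ with }\sum v_i\le1\Big\}.\tag{2.8}$$
Let the columns of $Z$ be an orthonormal basis of $L$. Its rows $z_i\in\mathbb R^r$ are nonzero, since $\mathbf 1\in L$. With $c_i=\|z_i\|^2$ we have
$$\sum_iz_iz_i^t=I,\qquad0<c_i\le1,\qquad\sum_ic_i=r.\tag{2.9}$$

**Lemma 4.** *There is a generic $y$ such that, with $v=Zg$,*
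$$n!\,|C(L)|\le\int_{\{g:\,v_i>0\text{ for all }i\}}D(1/v_1,\dots,1/v_n)\prod_iv_ie^{-v_i}\,dg.\tag{2.10}$$

*Proof.* Put $y_0=\sum z_i$, so that $\sum v_i=y_0^tg$. The function $\ell(a)=\min\{y_0^tg:Zg\ge a\}$ is positively homogeneous, and $C(L)=\{a\ge0:\ell(a)\le1\}$. Therefore
$$n!\,|C(L)|=\int_{\mathbb R_+^n}e^{-\ell(a)}\,da.$$

The point $y_0$ is interior to the cone generated by all the $z_i$. Choose a generic $y$ in that cone, so close to $y_0$ that the closed cone of each $B\in\mathcal B$ also contains $y_0$. This is possible because there are finitely many bases.

For each $a\ge0$ the program (2.6) is feasible and bounded. It thus has an optimal basis, that is, some $B\in\mathcal B$ with $v=Zg_B(a)\ge a$. The point $g_B(a)$ is also optimal for $y_0$, so $\ell(a)=\sum v_i$.

The vectors $a\ge0$ belonging to a given $B$ are parametrized by $g$ with $Zg\ge0$, together with $a_i\in[0,v_i]$ for $i\notin B$. Their contribution to the integral is
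$$|\det z_B|\int_{Zg\ge0}e^{-\sum v_i}\prod_{i\notin B}v_i\,dg.$$
Summing over $\mathcal B$ gives (2.10). ∎

We quote the next result from [14].

**Lemma 5** (Brascamp–Lieb, Ball). *If $z_1,\dots,z_n\in\mathbb R^r$ satisfy (2.9) and the $f_i\ge0$ are measurable, then*
$$\int_{\mathbb R^r}\prod_if_i(z_i^tg)\,dg\le\prod_iN_{c_i}(f_i),\qquad N_c(f)=\Big(\frac1{\sqrt c}\int_{\mathbb R}f^{1/c}\Big)^c.\tag{2.11}$$

Stirling's inequality $\Gamma(s+1)\le\sqrt{2\pi s}\,(s/e)^se^{1/(12s)}$ gives, for $p\ge1$ and the function $w^pe^{-w}$ on $w>0$,
$$\ln N_c(w^pe^{-w})\le\frac c2\ln(2\pi p)+p\ln p-p+\frac{c^2}{12}.\tag{2.12}$$
The last lemma reduces the functions that we shall meet to this form.

**Lemma 6.** *Let $\beta>0$ and $0<c\le1$. Let $f(v)=v\chi(\beta/v)e^{-v}$ for $v>0$, and $f(v)=0$ otherwise. Then*
$$\ln N_c(f)\le-1+\frac c2\ln2\pi+\beta+\frac{c^2}4+914\beta^2.\tag{2.13}$$

*Proof.* Put $w=v+5\beta$ and $s=\beta/w\le1/5$. We first check that
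$$v\chi(\beta/v)\le v+\beta+9\beta^2/w=w(1-4s+9s^2).\tag{2.14}$$
For $v\ge\beta$, use $e^u\le1+u+u^2$ on $[0,1]$ and $w\le6v$. For $v\le\beta$, the left side is $e\beta$. The right side increases with $v$ and equals $2.8\beta$ at $v=0$.

Next, $\ln u\le2(\sqrt u-1)$ gives
$$s-\beta-\beta\ln(s/\beta)\ge(\sqrt s-\sqrt\beta)^2.$$
If $s\ge10\beta$, then $4(\sqrt s-\sqrt\beta)^2\ge1.8s\ge9s^2$. Otherwise $9s^2\le900\beta^2$. Since $s/\beta=1/w$, in both cases
$$-4s+9s^2\le-4\beta+4\beta\ln w+900\beta^2.$$
With (2.14) and $1+u\le e^u$, this yields
$$f(v)\le e^{\beta+900\beta^2}\,w^pe^{-w},\qquad p=1+4\beta.$$
Now apply (2.12), using $(c/2)\ln p\le2c\beta\le c^2/6+6\beta^2$ and $p\ln p-p\le-1+8\beta^2$. ∎

## 3. INFORMED PORTFOLIOS AND THE BAYES ENVELOPE

Here the market vectors are arbitrary nonzero elements of $\mathbb R^m_+$.

**Theorem 1.** *If $X$ has rank $r$, then*
$$V_n\le\bar V_n\le|C|\le G(n,r)\,\min\{3^r,\ e^{918r^2/n}\}\,S_n^*.\tag{3.1}$$
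*Consequently, for all $n\ge m$, with suprema over all markets of $m$ stocks,*
$$G(n,m)e^{-m^2/n}\le H(n,m)\le\sup\frac{V_n}{S_n^*}\le\sup\frac{\bar V_n}{S_n^*}\le G(n,m)e^{918m^2/n}.\tag{3.2}$$
*For $m=2$, both suprema equal $H(n,2)$.*

*Remark.* Changing his portfolio thus gains the informed investor at most $\frac{m-1}2\ln n+O_m(1)$ in log capital, even when the returns are unbounded and all distinct. If the returns are exact linear combinations of $r$ factors, the bound holds with $r$ in place of $m$, however many stocks are traded.

*Proof.* Scale the rows so that $b^{*t}x_i=1/n$. Then $S_n^*=n^{-n}$, and the column space $L$ of $X$ contains $\mathbf 1$. By Lemma 1, every column sum is at most $1$. Hence $C\subset C(L)$, and Lemma 2 gives
$$\frac{\bar V_n}{S_n^*}\le\frac{|C|}{S_n^*}\le n^n|C(L)|\le\frac{e^n}{\sqrt{2\pi n}}\;n!\,|C(L)|.\tag{3.3}$$

Put $\delta=r/n$ and $\beta_i=\sqrt{\delta c_i}$. Since $D$ is homogeneous of degree $r$, (2.5) gives
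$$D(1/v_1,\dots,1/v_n)\le\delta^{-r/2}e^{-r}\prod_i\chi(\beta_i/v_i).\tag{3.4}$$
The integrand of (2.10) is now bounded by a product of functions of the separate $v_i$. Lemmas 5 and 6 yield
$$\ln\big(n!\,|C(L)|\big)\le\frac r2\ln\frac{2\pi}\delta-n-r+\sum_i\Big(\beta_i+\frac{c_i^2}4+914\,\delta c_i\Big).\tag{3.5}$$

We have
$$\beta_i=\frac{c_i+\delta}2-\frac{(\sqrt{c_i}-\sqrt\delta)^2}2.$$
If $c_i\ge16\delta$, the subtracted term is at least $9c_i/32\ge c_i^2/4$. Otherwise $c_i^2/4\le4\delta c_i$. In either case
$$\beta_i+\frac{c_i^2}4\le\frac{c_i+\delta}2+4\delta c_i.$$
By (2.9), the sum in (3.5) is therefore at most $r+918r^2/n$. Together with (3.3), this proves (3.1) with the exponential factor.

For the factor $3^r$, apply (2.5) with $\lambda_i=\sqrt\delta/(ev_i)$, and use $\chi(s)\le1+es$. In place of (3.4) we obtain the bound $\delta^{-r/2}\prod(1+\beta_i/v_i)$. Now $(v+\beta)e^{-v}=e^\beta we^{-w}$ with $w=v+\beta$. So Lemma 5 and (2.12) give
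$$\ln\big(n!\,|C(L)|\big)\le\frac r2\ln\frac{2\pi}\delta-n+\sum_i\Big(\beta_i+\frac{c_i^2}{12}\Big).$$
The last sum is at most $13r/12<r\ln3$. This completes the proof of (3.1).

The upper bound in (3.2) follows, because $G(n,r)$ increases with $r$ for $r\le n$. For the lower bound, take the balanced horse race and put $k=n/m$. Then
$$\sum_j\ln\frac{n_j}k\ge\sum_j\Big(1-\frac k{n_j}\Big)=-\sum_j\frac{(n_j-k)^2}{kn_j}\ge-\frac{m^2}n.$$
Stirling's bounds applied to (1.4) now give
$$H(n,m)\ge\frac{e^{-1/(12n)}}{\sqrt{2\pi n}}\prod_j\sqrt{2\pi n_j}\ge G(n,m)e^{-m^2/n}.$$

Finally let $m=2$, and enlarge $L$ to dimension two if necessary. The probability vectors in $L$ form a segment $v(s)$, $0\le s\le1$. The body $C(L)$ is the union of the boxes $[0,v(s)]$. Let $P(s)$ be the product of those coordinates of $v(s)$ that increase with $s$, say $k$ in number. Let $Q(s)$ be the product of the others.

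For a point in the first $k$ coordinates, let $\sigma$ be the least $s$ at which $v(s)$ dominates it. The set $\{\sigma\le s\}$ has volume $P(s)$, and the section of $C(L)$ over the point has volume $Q(\sigma)$. Hence
$$|C(L)|=P(0)Q(0)+\int_0^1Q\,dP.$$
This is the area of the union of the rectangles $[0,P(s)]\times[0,Q(s)]$. By the inequality of arithmetic and geometric means, these rectangles lie in the region
$$kP^{1/k}+(n-k)Q^{1/(n-k)}\le1.$$
A beta integral shows that this region has area
$$\frac{k!\,(n-k)!}{n!\,k^k(n-k)^{n-k}}.$$
Thus $n^n|C(L)|\le H(n,2)$, and (3.3) finishes the proof. ∎

*Remark.* Let $X$ be doubly stochastic, and hold stock $k$ in period $k$. The mean capital is then $\operatorname{per}(X)/n!$, so (3.1) includes a bound on permanents of low rank. That nonadaptive case is studied in [15, 16], and we claim no priority for it.

**Corollary 1.** *Let $n\ge m$, and let the market vectors be random and exchangeable. Every strategy based on $F_n$ and the past satisfies*
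$$E(S_n/S_n^*)\le G(n,m)e^{918m^2/n}.$$

*Proof.* Given $F_n$, the order is uniformly distributed. ∎

The next corollary carries the theorem over to sequential decision problems with exp-concave losses $-\ln f_i$.

**Corollary 2.** *Let $n\ge m$, and let $f_1,\dots,f_n$ be positive, concave and differentiable on a compact convex set $\Theta\subset\mathbb R^{m-1}$. Let $\pi$ be a uniform random order. If each $\theta_k\in\Theta$ is chosen from the list of functions and the past, then*
$$E\prod_kf_{\pi(k)}(\theta_k)\le G(n,m)e^{918m^2/n}\,\max_{\theta\in\Theta}\prod_if_i(\theta).\tag{3.6}$$

*Proof.* Let $\theta^*$ attain the maximum. By concavity,
$$0<\frac{f_i(\theta)}{f_i(\theta^*)}\le v_i(\theta):=1+(\theta-\theta^*)^t\nabla\ln f_i(\theta^*).$$
By optimality, $\sum v_i(\theta)\le n$. The vectors $v(\theta)$ lie in a subspace $L$ of dimension at most $m$ that contains $\mathbf 1$.

Take as stocks the vertices of the polytope $\{v\in L:v\ge0,\ \sum v_i\le n\}$. This market has rank at most $m$ and has $S_n^*=1$. Each $v(\theta)$ is the vector of returns of some portfolio in it. Now apply (3.1). ∎

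We next show that a gain of order $n^{(m-1)/2}$ is not peculiar to horse races. Let $R$ be the matrix with entries
$$R_{ij}=\frac{b_j^*x_{ij}}{b^{*t}x_i},\tag{3.7}$$
where $j$ runs over the support of $b^*$. Its $i$th row gives the proportions to which $b^*$ drifts under $x_i$.

**Theorem 2.** *For every market,*
$$V_n\ge S_n^*\sqrt{\det(R^tR)/n}.\tag{3.8}$$

*Remark.* Fix $m$. If $b^*$ uses all $m$ stocks and the least eigenvalue of $R^tR/n$ stays away from zero, Theorems 1 and 2 show that $V_n/S_n^*$ has exact order $n^{(m-1)/2}$.

*Proof.* Discard the stocks outside the support of $b=b^*$, and let $m$ denote the number that remain. We may assume $m\ge2$ and $\det(R^tR)>0$. Scale the rows so that $b^tx_i=1$, and hence $S_n^*=1$.

For a set $A$ of indices and $u\in\mathbb R_+^A$, put $Y=\sum_{i\in A}u_ix_i$, and define
$$T(A)=\int_{\mathbb R_+^A}e^{-\max_jY_j}\,du,\qquad T(\emptyset)=1.\tag{3.9}$$
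Let $j(u)$ be the least index maximizing $Y_j$. When $A$ is the set of vectors still to come, let the portfolio $b(A)$ be the law of $j(u)$ under the density $e^{-\max Y_j}/T(A)$.

As a function of $u_i$, the quantity $\max_jY_j$ is piecewise linear and tends to infinity. Its slope is $x_{i,j(u)}$ except at finitely many points. Integrating first over $u_i$, we find
$$\big(b(A)^tx_i\big)\,T(A)=T(A\setminus\{i\}),\qquad i\in A.\tag{3.10}$$
The capital therefore telescopes to $1/T$ in every order, where $T=T(\{1,\dots,n\})$.

It remains to bound $T$. Since $b^tY=\sum u_i$, we have $T=Ee^{-\kappa}$, where the $u_i$ are independent unit exponentials and $\kappa=\max_jY_j-b^tY$. The quantity $\kappa$ depends only on
$$\Delta=(Y_j-Y_m)_{j<m}=\sum_iu_i\eta_i,\qquad\eta_i=(x_{ij}-x_{im})_{j<m}.$$
By Lemma 1, $\sum\eta_i=0$. Put $\Sigma=\sum\eta_i\eta_i^t$. The linear map taking $x_i$ to $(\eta_i,b^tx_i)$ has determinant $1$, so
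$$\det(R^tR)=n\Big(\prod_jb_j\Big)^2\det\Sigma.\tag{3.11}$$

The density of $\Delta$ at any point is $(\det\Sigma)^{-1/2}$ times the integral of $\prod e^{-u_i}1\{u_i\ge0\}$ over a translate of the kernel of $u\mapsto\Delta$. This kernel contains $\mathbf 1$, so the rows of an orthonormal basis of it satisfy (2.9), with their own values of $r$ and $c_i$. Lemma 5 bounds the integral by $\prod c_i^{c_i/2}\le1$. Thus
$$T\le(\det\Sigma)^{-1/2}\int e^{-\kappa}\,d\Delta.$$

On the region where $Y_j$ is largest, use the gaps $Y_j-Y_l\ge0$, $l\ne j$, as coordinates. The Jacobian is $1$, and $\kappa=\sum_{l\ne j}b_l(Y_j-Y_l)$. This region therefore contributes $b_j/\prod_lb_l$. Summing over $j$ gives $\int e^{-\kappa}d\Delta=1/\prod_lb_l$, and (3.8) follows from (3.11). ∎

*Remark.* Up to a factorial, $T(A)$ is a value of a multivariate truncated power, and (3.10) is its differentiation formula [17]. For cash and one stock, $T$ is Gaffke's test statistic [18, 19]. Related estimates for sections of the orthant appear in [20].

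## 4. FINITE RANGES

We return to the setting of [1], where the market vectors lie in a fixed set $\{a_1,\dots,a_M\}$. Call a set $J$ of stocks *fair* if there are $q_1,\dots,q_M>0$ such that
$$\sum_lq_la_{lj}\le1\ \text{ for all }j,\quad\text{with equality for }j\in J.\tag{4.1}$$
Let $d+1$ be the largest rank of the matrix $(a_{lj})_{l\le M,\,j\in J}$ over fair sets $J$. A *sequential portfolio* may depend on the past, on the range and on $n$, but not on $F_n$.

**Theorem 3.** *For each fixed finite range,*
$$\max_{x_1,\dots,x_n}\ln\frac{V_n}{S_n^*}=\frac d2\ln n+O(1)\tag{4.2}$$
*and*
$$\inf_{\text{sequential}}\ \max_{x_1,\dots,x_n}\ln\frac{V_n}{S_n}=d\ln n+O(1).\tag{4.3}$$
*The bounded terms depend on the range.*

*Remark.* Equation (4.3) gives, to within a constant, the cost of matching an investor who knows $F_n$ and makes full use of it. Half of this cost lies above the Bayes envelope.

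*Proof.* We begin with the upper bounds. Given a portfolio $b$, maximize $\sum_l\tilde b^ta_l$ over portfolios $\tilde b$ satisfying $\tilde b^ta_l\ge b^ta_l$ for all $l$. By linear programming duality, there are $\mu_l\ge0$ such that the solution maximizes $\sum(1+\mu_l)\tilde b^ta_l$ over all portfolios. Its support is therefore fair.

The columns of a fair set lie in an affine space of dimension at most $d$. By Carathéodory's theorem, $b$ is thus dominated on the whole range by a portfolio of at most $d+1$ stocks. Hence $C$ is the union of the bodies $C_J$ of the submarkets of $d+1$ stocks. If such a submarket has a zero row, then $|C_J|=0$. Otherwise (3.1) applies to it. We obtain
$$V_n\le\sum_J|C_J|\le O(n^{d/2})\,S_n^*.\tag{4.4}$$

On $d+1$ stocks, the Dirichlet$(\frac12,\dots,\frac12)$ universal portfolio earns at least $1/(2(n+1)^{d/2})$ times the capital of the best constant portfolio [3, Theorem 2]. Divide the initial unit equally among these portfolios, one for each submarket. Then $S_n^*\le O(n^{d/2})S_n$. With (4.4), this gives both upper bounds.

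For the lower bounds it suffices to take $n$ large. Choose a fair set $J$ of $d+1$ linearly independent columns, with weights $q$. For a portfolio $b$ on $J$, the numbers $p^b_l=q_l\,b^ta_l$ form a probability vector. The map $b\mapsto p^b$ is affine and injective. If $a_l$ occurs $n_l$ times, the capital $S_n(b)$ of the constant portfolio $b$ satisfies
$$S_n(b)\prod_lq_l^{n_l}=\prod_l(p_l^b)^{n_l}.\tag{4.5}$$

Let $b^0$ be uniform on $J$, and put $p^0=p^{b^0}$. We use only the outcomes with $p^0_l>0$. Under $p^0$, the unique log optimal portfolio on $J$ is $b^0$, and the corresponding matrix $R^tR/n$ is positive definite. By compactness and uniqueness, the optimal portfolio is continuous in the distribution at $p^0$. So Theorem 2, applied to the submarket $J$, gives a neighborhood $\mathcal N$ of $p^0$ and a constant $c>0$ such that
$$V_n\ge c\,n^{d/2}\max_{b\text{ on }J}S_n(b)\qquad\text{whenever }F_n\in\mathcal N.\tag{4.6}$$

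Choose counts with $|n_l-np_l^0|\le1$. By (4.1), we have $\sum q_l\,b^ta_l\le1$ for every portfolio on all $m$ stocks. Hence
$$S_n^*\prod q_l^{n_l}\le\prod(n_l/n)^{n_l}\le\exp\Big(\sum_l\frac{(n_l-np^0_l)^2}{np_l^0}\Big)\prod(p_l^0)^{n_l}.$$
By (4.5), $S_n^*=O(S_n(b^0))$. Now (4.6) proves (4.2).

Finally, (4.1) implies that every sequential portfolio satisfies $\sum S_n\prod q_l^{n_l}\le1$, where the sum is over all sequences. Suppose that $V_n\le\rho S_n$ on every sequence. Then (4.5) and (4.6) give
$$\rho\ge c\,n^{d/2}\sum_{\text{sequences with }F_n\in\mathcal N}\ \max_{b\text{ on }J}\prod_l(p_l^b)^{n_l}.\tag{4.7}$$
Choose at least $c'n^{d/2}$ portfolios near $b^0$, with $c'>0$ fixed, so that the balls of radius $2/\sqrt n$ about the $p^b$ are disjoint and lie in $\mathcal N$. Under independent sampling from $p^b$ we have $E\|F_n-p^b\|^2\le1/n$. So $F_n$ falls in the corresponding ball with probability at least $3/4$. The sum in (4.7) is therefore at least $\frac34c'n^{d/2}$, and (4.3) follows. ∎

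## 5. EXAMPLE

Take the market studied in [1], consisting of cash and a stock that doubles or halves:
$$a_1=(1,2),\qquad a_2=(1,\tfrac12).\tag{5.1}$$
Suppose each vector occurs $n/2$ times. Then $b^*=(\frac12,\frac12)$ and $S_n^*=(9/8)^{n/2}$.

For $n=2$, let the informed investor begin with $b^*$. After a rise he has $3/2$ and moves to cash. After a fall he has $3/4$, moves to the stock, and doubles. Either way he ends with $3/2$, against $9/8$ for the constant portfolio.

For general even $n$, the rows of $R$ are $(\frac13,\frac23)$ and $(\frac23,\frac13)$, so $\det(R^tR)=n^2/36$. Theorems 1 and 2 give
$$\frac{\sqrt n}6\le\frac{V_n}{S_n^*}\le2^n\Big/\binom n{n/2}.\tag{5.2}$$
At $n=5000$, the length used in [1], the constant portfolio doubles its capital about $424.8$ times. Counting multiplies this capital by a further factor between $11.7$ and $88.7$. The upper figure is valid for every market of two stocks and $5000$ periods.

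The weights $q=(\frac13,\frac23)$ make the pair of stocks fair, so $d=1$. On this range the best sequential portfolio trails the informed investor by $\ln n+O(1)$ in log capital in the worst case.

## 6. CONCLUDING REMARKS

The Bayes envelope understates what can be earned from knowledge of the empirical distribution. With $m$ fixed, the largest possible understatement is asymptotically the card counter's gain in a balanced race of $m$ horses. A market with many distinct outcomes gives the investor more to count, but with only $m$ stocks he cannot turn this into a larger gain.

For $m\ge3$ we have shown that the horse race is extremal only up to the factor $e^{O(m^2/n)}$, and the constant $918$ is crude. We conjecture that $\bar V_n\le H(n,m)S_n^*$ for all $n\ge m$.
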